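# Utilities on Histories in Temporal Deontic STIT Logic: Completeness and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Berkel and Lyon proved their temporal deontic STIT logic TDS complete for neutral relational frames, and for frames in which utility may change along a history. Horty's theory gives each history a single utility. We show that TDS is sound and strongly complete for relational frames with one utility per history, drawn from a linear order $D$, exactly when $D$ contains a copy of the rationals. If $D$ contains no such copy, and there are at least two values and two agents, then no finite set of additional sound axiom schemes yields even weak completeness. With at least two agents, the logic of Horty's own frames, where utilities are real and every branch is a history, is not finitely axiomatizable either, even with the irreflexivity rule. For one agent and two values, two additional schemes suffice on relational frames.

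## 1 Introduction

An agent that acts over time incurs new obligations as it goes, also after it has violated earlier ones. A utilitarian account should derive all of them from one evaluation of the possible courses of events. Horty [7] gives such an account within STIT theory [1]: each history has a real utility, and obligations arise from dominance between choices. Murakami [10] finitely axiomatized the atemporal logic of this account.

Van Berkel and Lyon [3] combined Murakami's calculus with Lorini's temporal STIT logic [8]. They proved the resulting system TDS complete for *neutral* frames, in which ideal choices are primitive, and for frames that assign utilities to individual worlds. In the latter, the utilities at one moment are unrelated to those at another. They observed that two-valued utilities on *histories* obstruct contrary-to-duty (CTD) reasoning, remarked that real values can avoid this, and left suitable assignments to future work. The CTD problem is pursued in [2], and we claim no novelty for incompleteness over two values. More recently, Rong and Ding [11] axiomatized a discrete-time deontic STIT logic, again with primitive ideal choices. We know of no earlier completeness theorem for tense together with dominance computed from utilities on histories.

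We make four contributions. First, we prove TDS strongly complete for bundled trees with one rational utility per history (Sec. 3). With at least two agents, the choices of the grand coalition can moreover be taken to be exactly the intersections of individual choices. Second, we show that a scale of utilities gives completeness only if it contains the rationals (Sec. 4). This excludes the scale $\mathbb N$ used in [3]. Third, for at least two agents and two values, we prove that finitely many axioms never repair this failure, and that they do not suffice for Horty's real-valued full trees either. Last, we axiomatize the two-valued single-agent logic, which shows that the assumption of two agents cannot simply be dropped.

## 2 Temporal Deontic STIT Logic with Utilities on Histories

We first recall the language, frames and calculus of [3].

**Definition 1 (Language).** Let $Ag=\{1,\dots,n\}$ with $n\ge1$. Formulae are built from countably many variables by
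$$\phi::=p\mid\neg\phi\mid\phi\wedge\phi\mid\Box\phi\mid[i]\phi\mid[Ag]\phi\mid\mathsf G\phi\mid\mathsf H\phi\mid\otimes_i\phi .$$
The duals of $\Box,[i],[Ag],\mathsf G,\mathsf H$ are $\Diamond,\langle i\rangle,\langle Ag\rangle,\mathsf F,\mathsf P$. We put $\mathsf G^+\phi:=\phi\wedge\mathsf G\phi$, $\mathsf F^+\phi:=\phi\vee\mathsf F\phi$ and $\otimes_i^d\phi:=\otimes_i\phi\wedge\Diamond\neg\phi$.

**Definition 2 (STIT Frames and Neutral Frames).** A *STIT frame* is a non-empty set $W$ with equivalence relations $R_\Box$, $R_i$ ($i\in Ag$), $R_{Ag}$, and a transitive serial relation $R_{\mathsf G}$ with converse $R_{\mathsf H}$. The classes of $R_\Box$, $R_i$ and $R_{Ag}$ are called *moments*, *choices of $i$* and *cells*. We require:

- **(C1)** $R_i\subseteq R_\Box$.
- **(C2)** Any choices $K_1,\dots,K_n$ of the respective agents at one moment have non-empty intersection. We call such an intersection a *block*.
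- **(C3)** $R_{Ag}\subseteq\bigcap_iR_i$.
- **(T4), (T5)** Any two $R_{\mathsf G}$-successors of a world are equal or $R_{\mathsf G}$-comparable, and so are any two predecessors.
- **(T6)** If $wR_{\mathsf G}w'R_\Box v'$, then $wR_{Ag}vR_{\mathsf G}v'$ for some $v$.
- **(T7)** $R_\Box\cap R_{\mathsf G}=\emptyset$.

The frame is *additive* if (C3) holds with equality. A *neutral frame* also specifies, for each agent $i$ and moment $m$, a non-empty union $I_i(m)$ of choices of $i$ at $m$. These choices and their worlds are *ideal*.

The sets $I_i(m)$ restate conditions (D8)–(D11) of [3]. A model adds an arbitrary valuation, and $\|\phi\|$ is the set of worlds satisfying $\phi$. Non-deontic operators are interpreted by their relations. In a neutral model, $\otimes_i\phi$ holds at the worlds of $m$ iff $I_i(m)\subseteq\|\phi\|$.

**Definition 3 (The Calculus TDS).** The non-deontic axioms are:

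- the tautologies, S5 for $\Box,[i],[Ag]$, and K for $\mathsf G,\mathsf H$;
- $\bigwedge_i\Diamond[i]\phi_i\to\Diamond\bigwedge_i[i]\phi_i$ and $\bigwedge_i[i]\phi_i\to[Ag]\bigwedge_i\phi_i$;
- $\mathsf G\phi\to\mathsf{GG}\phi\wedge\mathsf F\phi$ and $\phi\to\mathsf{GP}\phi\wedge\mathsf{HF}\phi$;
- $\mathsf{FP}\phi\vee\mathsf{PF}\phi\to\mathsf P\phi\vee\phi\vee\mathsf F\phi$ and $\mathsf F\Diamond\phi\to\langle Ag\rangle\mathsf F\phi$.

The remaining axioms are:

- **A12** $\otimes_i(\phi\to\psi)\to(\otimes_i\phi\to\otimes_i\psi)$
- **A13** $\Box\phi\to[i]\phi\wedge\otimes_i\phi$
- **A14** $\otimes_i\phi\to\Diamond[i]\phi$
- **A15** $\Diamond{\otimes_i}\phi\to\Box{\otimes_i}\phi$
- **A16** $\Box([i]\phi\to[i]\psi)\to(\otimes_i\phi\to\otimes_i\psi)$

The rules are modus ponens (R0), necessitation for $\Box,\mathsf G,\mathsf H$ (R1), and the irreflexivity rule (R2): from $\Box\neg p\wedge\Box(\mathsf Gp\wedge\mathsf Hp)\to\phi$ infer $\phi$, provided $p$ does not occur in $\phi$.

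We write $\Gamma\vdash\phi$ if some finite conjunction of members of $\Gamma$ provably implies $\phi$. Strong completeness refers to local consequence. A *finite extension* of TDS adds as axioms all substitution instances of finitely many formulae.

Apart from textbook facts (see [4]), the following is the only result we import.

**Theorem 1 ([3, Thms. 1 and 2]).** *A formula is a theorem of TDS iff it is valid on all neutral frames.*

Neutral frames form a first-order class. By compactness and the Löwenheim–Skolem theorem, every consistent set therefore has a countable neutral model.

The *history* of $w$ is $\{w\}\cup R_{\mathsf G}(w)\cup R_{\mathsf H}(w)$. Histories partition $W$ into strict linear orders without last elements. By (T7), a history $h$ has at most one world in a moment $m$, written $m/h$. Let $c(h)$ be the set of moments through which $h$ passes. Write $m<m'$ if some history passes through $m$ and later through $m'$.

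**Lemma 1.** *If $m<m'$, then all histories through $m'$ pass earlier through $m$, and they do so within one cell. Hence $<$ is a strict partial order, and each $c(h)$ is a downward closed chain.*

*Proof.* Let $h$ witness $m<m'$ and let $g$ pass through $m'$. By (T6), some predecessor of $m'/g$ lies in the cell of $m/h$. Transitivity and downward closure follow, and (T7) gives irreflexivity. ∎

**Definition 4 (Trees).** A frame is a *bundled tree* if any two histories share a moment and $c(h)\not\subseteq c(g)$ whenever $h\ne g$. It is a *full tree* if, in addition, every chain of moments is contained in some $c(h)$.

Thus the histories of a bundled tree are distinct maximal chains of moments. In a full tree they are all the maximal chains.

**Definition 5 ($D$-Frames).** A *scale* is a linear order $D$. It is *scattered* if $\mathbb Q$ does not embed in it. A *$D$-frame* is a STIT frame with a function $u$ from histories to $D$. For $X\subseteq W$, let $u[X]$ be the set of utilities of histories passing through $X$. For $A,B\subseteq D$, write $A\le B$ if $a\le b$ for all $a\in A$ and $b\in B$, and similarly $A<B$.

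A *state* for $i$ at $m$ is the intersection of $m$ with one choice at $m$ of each other agent. For choices $K,K'$ of $i$ at $m$, put
$$K\preceq K'\iff u[K\cap S]\le u[K'\cap S]\ \text{ for every state } S \text{ for } i \text{ at } m.$$
Put $K\prec K'$ if $K\preceq K'$ and $K'\not\preceq K$. Call $K$ *optimal* if there is no $K'\succ K$.

The formula $\otimes_i\phi$ holds at the worlds of $m$ iff for each choice $K\not\subseteq\|\phi\|$ of $i$ at $m$ there is $K'\succ K$ such that $K'$ and all $K''\succeq K'$ are contained in $\|\phi\|$.

This is the dominance ought of [7], as used in [3]. Real-valued additive full trees are Horty's utilitarian frames without last moments, with moment/history pairs as worlds.

By (C2), $\preceq$ is transitive. Let $\sqsubseteq$ be its reflexive closure. A set of choices of $i$ at $m$ is *large* if every $K$ has some $K'\sqsupseteq K$ such that all $K''\sqsupseteq K'$ belong to the set. Proofs not given in the text are in App. A.

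**Lemma 2.** *(1) $\otimes_i\phi$ holds at $m$ iff the choices of $i$ at $m$ contained in $\|\phi\|$ form a large set.*

*(2) Suppose every choice of $i$ at $m$ is $\sqsubseteq$-below an optimal one, as happens when there are finitely many. Then $\otimes_i\phi$ holds at $m$ iff all optimal choices of $i$ at $m$ are contained in $\|\phi\|$.*

The formula $\chi:=\Box\mathsf G{\otimes_1^d}p$ says that, whatever happens, agent 1 will always have an obligation that can be violated. It thus expresses that occasions for CTD reasoning never run out.

**Theorem 2 (Main Theorem).** *For a scale $D$ with at least two elements, the following are equivalent:*

- *(a) $\mathbb Q$ embeds in $D$.*
- *(b) TDS is sound and strongly complete for $D$-frames.*
- *(c) TDS is sound and weakly complete for $D$-frames.*
- *(d) $\chi$ is satisfiable on a $D$-frame.*

*If $n\ge2$, they are also equivalent to:*

- *(e) Some finite extension of TDS is sound and weakly complete for $D$-frames.*

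## 3 Soundness and Completeness for Rational Utilities

**Theorem 3 (Soundness).** *For every scale $D$, all theorems of TDS are valid on all $D$-frames. Moreover, R0–R2 preserve validity on each single $D$-frame and on each single neutral frame.*

*Proof.* The non-deontic axioms and $\Box\phi\to[i]\phi$ depend only on the underlying STIT frame.

The set of all choices is large. Large sets are non-empty and closed under supersets, and applying the definition twice shows that they are closed under binary intersections. With Lemma 2(1), this gives A12–A14 and A16. Axiom A15 holds because the truth of $\otimes_i\phi$ depends only on the moment.

The rules R0 and R1 are standard. For R2, let $\phi$ fail at $w$, and make $p$ true exactly outside the moment of $w$. By (T7), the premise then fails at $w$. ∎

For completeness, we unravel a neutral model until one ranking of histories explains the ideal choices at all moments. The passage from relational frames to bundled trees, without utilities, is known from [5]. Obtaining additivity by adding indices modulo a number is also a known device (see [8, 11, 12]). Our addition is the ranking in Lemma 6, for which the labels below carry an extra bit.

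Call a map between STIT frames a *cover* if it maps each history isomorphically onto a history, and each moment, choice of $i$, and cell onto a set of the same kind. A cover is a bounded morphism for all non-deontic operators.

**Lemma 3.** *Every consistent formula has a countable neutral model in which, for some finite $L$, each moment has at most $L$ cells.*

Fix such a model $M$ and a world $w_0$ satisfying the formula. If $n\ge2$, fix for each block $B$ a surjection $\varepsilon_B$ from $\mathbb Z_L$ onto the set of cells in $B$. A *label* of $w\in B$ is a tuple
$$x=(x_0,x_1,\dots,x_n)\in\{0,1\}\times\mathbb Z_L^n\quad\text{with}\quad w\in\varepsilon_B(x_1+\dots+x_n).$$
If $n=1$, the labels of every world are $(0,0)$ and $(1,0)$. In both cases, worlds in one cell have the same labels, and the *bit* $x_0$ is unconstrained.

A *run* is a pair $r=(h,f)$, where $h$ is a history and $f$ assigns to each $m\in c(h)$ a label of $m/h$. Two runs *meet at* $m$ if both pass through $m$ and their labels agree at all moments strictly before $m$. This is an equivalence relation on the runs through $m$. Runs that meet at $m$ also meet at all earlier moments.

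**Lemma 4.** *There is a countable set $\mathcal R$ of runs, one of which follows the history of $w_0$, such that:*

- *(a) if $r\in\mathcal R$ passes through $m$, and $x$ is a label of $v\in m$, then some $(g,f)\in\mathcal R$ meets $r$ at $m$ and has $m/g=v$ and $f(m)=x$;*
- *(b) any two runs in $\mathcal R$ meet somewhere;*
- *(c) for distinct $r,r'\in\mathcal R$, there is a moment on $r$ at which they do not meet.*

Define $M^*$ as follows. Its worlds are the pairs $(r,m)$ with $r=(h,f)\in\mathcal R$ and $m\in c(h)$. Such a world has *image* $\pi(r,m):=m/h$ and label $f(m)$.

- $(r,m)R_{\mathsf G}(r',m')$ iff $r=r'$ and $m<m'$.
- $(r,m)R_\Box(r',m')$ iff $m=m'$ and $r,r'$ meet at $m$.
- Two worlds are $R_i$-related iff they are $R_\Box$-related, their images are $R_i$-related, and their labels have the same coordinate $x_i$.
- Two worlds are $R_{Ag}$-related iff they are $R_i$-related for all $i$ and their images are $R_{Ag}$-related.

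The valuation and the ideal worlds are pulled back along $\pi$.

**Lemma 5.** *$M^*$ is a neutral model on a countable bundled tree with finitely many choices per moment. It is additive if $n\ge2$. The map $\pi$ preserves the truth values of all formulae.*

*Proof.* Conditions (C1), (C3), (T4), (T5) and (T7) are immediate.

For (T6), let $r,r'$ meet at $m'>m$. Then they meet at $m$ and have the same label there. By Lemma 1, their images at $m$ lie in one cell. So $(r,m)R_{Ag}(r',m)R_{\mathsf G}(r',m')$.

Condition (C2) is trivial for $n=1$. For $n\ge2$, a choice of $i$ at a new moment is given by an old choice $K_i$ and an index $x_i$. Put $B=\bigcap_iK_i$ and take $v\in\varepsilon_B(x_1+\dots+x_n)$. Lemma 4(a), applied to $v$ and $(0,x_1,\dots,x_n)$, gives a world in the intersection of the new choices. All worlds of that intersection have images in the cell $\varepsilon_B(x_1+\dots+x_n)$, which proves additivity.

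The new histories are the runs in $\mathcal R$, so Lemma 4(b, c) says that the frame is a bundled tree. Each agent has at most $L^2$ choices per moment.

By Lemma 4(a), $\pi$ maps moments onto moments and cells onto cells. It maps choices of $i$ onto choices of $i$ because every world has a label with the required coordinate $x_i$: for $n\ge2$ adjust another agent's coordinate, and for $n=1$ the coordinate is always $0$. Thus $\pi$ is a cover. It also maps the ideal worlds of a moment onto those of its image, so it preserves truth. ∎

**Lemma 6.** *There is an injection $u:\mathcal R\to\mathbb Q$ under which the optimal choices of $M^*$ are exactly its ideal choices.*

*Proof.* Give a world $(r,m)$ with bit $x_0$ the *score*
$$\mathrm{sc}(r,m):=2\cdot|\{i:\pi(r,m)\in I_i(m)\}|+x_0 .$$
By Lemma 1, runs that meet at $m$ have equal scores at every earlier moment. Put $r\lhd r'$ if they meet at some $m$ with $\mathrm{sc}(r,m)<\mathrm{sc}(r',m)$.

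This relation is irreflexive. For transitivity, let $m$ witness $r\lhd r'$ and let $m'$ witness $r'\lhd r''$. Both moments lie on $r'$, so they are comparable. At $\min(m,m')$ all three runs meet, and their scores increase weakly, with at least one strict step. Hence $r\lhd r''$. Extend $\lhd$ to a linear order, and let $u$ embed this countable order in $\mathbb Q$.

Consider a block in which exactly $l$ agents make an ideal choice. By Lemma 4(a), its scores are exactly $2l$ and $2l+1$. Let $B,B'$ be blocks of one moment with numbers $l,l'$. If $l<l'$, then $u[B]<u[B']$. If $l\ge l'$, then $2l+1>2l'$, so $u[B]\not\le u[B']$.

Apply this to $K\cap S$ and $K'\cap S$. It follows that $K\preceq K'$ iff $K$ is not ideal and $K'$ is ideal. Since ideal choices exist, the claim follows. ∎

**Theorem 4 (Completeness).** *Every consistent set of formulae is satisfiable on a countable $\mathbb Q$-valued bundled tree, which is additive if $n\ge2$. For a single formula, one may also require finitely many choices per moment and pairwise distinct utilities.*

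*Proof.* For a single formula, use Lemmas 3–6. By Lemma 2(2), the neutral and the utilitarian readings of $\otimes_i$ agree in $M^*$.

For a set $\Gamma$, represent utilities by a total preorder on worlds under which the worlds of each history are equivalent. The frame conditions, additivity and being a bundled tree are first-order properties. The clause for $\otimes_i$ is first-order too, since choices and states can be quantified over through their members.

Every finite subset of $\Gamma$ has a model in this first-order class. Hence $\Gamma$ has a countable one. The quotient of its preorder is a countable linear order and so embeds in $\mathbb Q$. ∎

## 4 The Problem with Scattered Scales and Full Trees

If $m<m'$, Lemma 1 gives $u[m']\subseteq u[C]$ for the cell $C\subseteq m$ that leads to $m'$. Dominance at one moment therefore limits the utilities available later. Call a pair of moments $m_0,m_1>m$ a *splitting* of $m$ if $u[m_0]\le u[m_1]$.

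**Lemma 7.** *Let $X$ be a non-empty set of moments of a $D$-frame. If every $m\in X$ has $|u[m]|\ge2$ and a splitting within $X$, then $\mathbb Q$ embeds in $D$.*

*Proof.* Splitting to depth three gives eight moments of $X$ above $m$ whose utility sets increase weakly. Each set has at least two elements. So the first, third and fifth moments, say $m^-,m^\circ,m^+$, satisfy $u[m^-]<u[m^\circ]<u[m^+]$. Pick a value in $u[m^\circ]$, and repeat the procedure at $m^-$ and at $m^+$. The values picked are ordered like the dyadic rationals in $(0,1)$. ∎

**Proposition 1.** *The formula $\chi$ is consistent, but is not satisfiable on any $D$-frame with $D$ scattered. If $D$ is scattered and infinite, then consequence over $D$-frames is not compact.*

*Proof.* Take the worlds $(b,t)\in2^\omega\times\omega$, where $b$ determines the history and $b{\restriction}t$ the moment. Agent 1 and the grand coalition choose $b(t)$, and the other agents have one choice. Let $p$ be true, and agent 1's choice ideal, iff $b(t)=1$. This neutral model satisfies $\chi$.

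In any $D$-model, if $\otimes^d_1\psi$ holds at $m$, there are choices $K\prec K'$ at $m$. Hence $|u[m]|\ge2$. Fix a state $S$, a history through $K\cap S$, and one through $K'\cap S$. Any moments after $m$ on these two histories form a splitting of $m$. So if $\chi$ holds at $m_*$, Lemma 7 applies to $\{m:m>m_*\}$.

For the last claim, consider
$$\{\Box q_0\}\cup\{\Box\mathsf G^+(\Box q_k\to\otimes_1^dp\wedge\Box\mathsf F\Box q_{k+1}):k\in\omega\}.$$
If this set holds at $m_*$, Lemma 7 applies to the moments $m\ge m_*$ satisfying some $\Box q_k$. On the other hand, its part with $k<N$ is satisfiable with $2^N$ values. Use the frame above, make $q_k$ true exactly at time $k$, and let $u(b)$ be the number with binary digits $b(0)\dots b(N-1)$. ∎

### Transformations to Two-Valued Models

Let $n\ge2$. We construct neutral frames on which a long formula rules out the scales in question, while every satisfiable short formula has a two-valued model. This general pattern of argument goes back to Monk [9].

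For $N\ge2$, take variables $\ell,s_1,\dots,s_N,b_1,\dots,b_N$ and put
$$\begin{aligned}
\sigma&:=\textstyle\bigvee_j[1]s_j,\\
\gamma_N&:=\textstyle\otimes_1\sigma\ \wedge\ \Diamond\big(\neg\sigma\wedge\bigwedge_j\langle1\rangle([2]b_j\wedge[Ag]\ell)\big)\ \wedge\ \Box\bigwedge_j(s_j\wedge b_j\to[Ag]\ell),\\
\theta_N&:=\gamma_N\ \wedge\ \Box\mathsf G^+(\ell\to\mathsf F\gamma_N)\ \wedge\ \Box\mathsf F^+(\otimes_1^d\sigma\wedge\mathsf G^+\neg\ell).
\end{aligned}$$
The truth of $\gamma_N$ and of $\theta_N$ depends only on the moment.

**Lemma 8.** *The formula $\theta_N$ is satisfiable neither on a $D$-frame with $D$ scattered nor on a real-valued full tree.*

*Proof.* Let $\theta_N$ hold at $m_*$, and let $X$ be the set of moments $m\ge m_*$ satisfying $\gamma_N$. Fix $m\in X$. By Lemma 1, $\ell\to\mathsf F\gamma_N$ holds throughout $m$.

Let $K$ be agent 1's choice at a witness of the second conjunct of $\gamma_N$. Since $K\not\subseteq\|\sigma\|$, some $K'\succ K$ is contained in $\|\sigma\|$. Thus $|u[m]|\ge2$, and $K'\subseteq\|s_j\|$ for some $j$.

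Choose $w\in K$ satisfying $[2]b_j\wedge[Ag]\ell$. Let $S$ be the state for agent 1 containing $w$, and choose $v\in K'\cap S$. Then $v$ satisfies $s_j\wedge b_j$, and hence $[Ag]\ell$. The histories of $w$ and $v$ therefore reach later moments $m_0,m_1\in X$. Since $K\preceq K'$, these form a splitting of $m$. By Lemma 7, the scale is not scattered.

Now suppose that the frame is a real-valued full tree. By Lemma 1, every history through $m_0$ or $m_1$ satisfies $\ell$ at $m$. Iterate the construction from $m_*$ to obtain moments $m_s$ for all finite binary words $s$.

Given $x\in2^\omega$, fullness provides a history through all the moments $m_{x\restriction k}$. It satisfies $\ell$ at each of them. By the last conjunct of $\theta_N$, it satisfies $\otimes_1^d\sigma\wedge\mathsf G^+\neg\ell$ at some moment $m_x$, which must be later than all $m_{x\restriction k}$. As $\otimes_1^d\sigma$ holds there, we can pick $y_x<z_x$ in $u[m_x]$.

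If $x$ precedes $x'$ lexicographically, the splitting at their first difference gives $z_x\le y_{x'}$. So the intervals $(y_x,z_x)$ are uncountably many disjoint non-empty open subsets of $\mathbb R$, which is impossible. ∎

The last step is the classical reason why lexicographic preferences have no real representation [6].

**Definition 6 (Tables and Their Trees).** A *table* is a finite matrix whose entries are disjoint non-empty finite sets of *outcomes*. Each outcome is *live* or *dead*, and both kinds occur. A *play* is an infinite sequence of live outcomes, or a finite sequence of live outcomes followed by one dead outcome.

The *tree* of the table has worlds $(\alpha,e,t)$, where $\alpha$ is a play, $e\in\{0,1\}$ and $t<\omega+\omega$. The pair $(\alpha,e)$ determines the history, which is ordered by $t$. There are three kinds of moments:

- For each finite sequence $\eta$ of live outcomes, the worlds $(\alpha,e,|\eta|)$ with $\alpha$ extending $\eta$ form a *table moment*. Its cells are given by the outcome $\alpha(|\eta|)$. Agent 1 chooses the row of this outcome and agent 2 its column.
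- For each infinite play $\alpha$, the worlds $(\alpha,0,\omega)$ and $(\alpha,1,\omega)$ form a *limit moment*. Its cells, and agent 1's choices, are singletons.
- Every other world is a moment by itself.

In all unspecified cases an agent has just one choice.

Conditions (C1)–(C3), (T4), (T5) and (T7) are clear. Histories sharing a moment have the same outcomes at all earlier table moments, and distinct histories share no moment after time $\omega$. This gives (T6).

The frame is a full tree. All histories share the root, and each has singleton moments of its own. A chain containing a singleton moment lies on that moment's history. Any other chain consists of table moments along one infinite play and possibly the limit moment of that play, so it also lies on a history. The frame is additive if every entry has one outcome.

Let $T_N$ have rows $0,\dots,N$ and columns $1,\dots,N$. For $k\ge1$, entry $(k,j)$ has one outcome $o_{kj}$, which is live iff $k=j$. Entry $(0,j)$ has a live outcome $o_j^+$ and a dead outcome $o_j^-$. For example, $T_3$ is:

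| | 1 | 2 | 3 |
|---|---|---|---|
| **0** | live, dead | live, dead | live, dead |
| **1** | live | dead | dead |
| **2** | dead | live | dead |
| **3** | dead | dead | live |

Let $F_N$ be the following neutral frame on the tree of $T_N$. Agent 1's ideal choices are rows $1,\dots,N$ at table moments, and $e=1$ at limit moments. In all other cases every choice is ideal.

**Lemma 9.** *The formula $\theta_N$ is satisfiable on $F_N$.*

*Proof.* At table moments, make $\ell$ true at live outcomes, $s_j$ in row $j$, and $b_j$ in column $j$. At limit moments, make $s_1$ true where $e=1$. Variables are false elsewhere.

Then $\gamma_N$ holds at all table moments, and every live outcome is followed by one. Also, $\otimes_1^d\sigma\wedge\mathsf G^+\neg\ell$ holds at the last table moment of a finite play and at the limit moment of an infinite play. So $\theta_N$ holds at the root. ∎

**Lemma 10.** *Let $\phi$ be satisfiable on $F_N$, and let $\Sigma$ be its set of subformulae.*

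1. *If $2^{|\Sigma|}<N$, then $\phi$ is satisfiable on a $\{0,1\}$-valued additive full tree with finitely many choices per moment.*
2. *In any case, $\phi$ is satisfiable on a neutral additive full tree.*

*Proof.* Fix a model of $\phi$ on $F_N$. For (1), the idea is to take two ideal rows that $\Sigma$ cannot distinguish, and to combine them into new rows that can dominate copies of row 0.

*The new table.* Let $T'$ have rows $1,\dots,N,a_0,a_1,z_0,z_1$, and columns $(j,c)$ for $1\le j\le N$ and $c\in\{0,1\}$. Each entry has one outcome. Map these to outcomes of $T_N$ by
$$\begin{aligned}
\rho(k,(j,c))&=o_{kj}\quad(1\le k\le N),\\
\rho(a_d,(j,c))&=\begin{cases}o_j^+&\text{if }c=d,\\ o_j^-&\text{otherwise,}\end{cases}\\
\rho(z_d,(j,c))&=\begin{cases}o_{21}&\text{if }(j,c)=(1,d),\\ o_{1j}&\text{otherwise.}\end{cases}
\end{aligned}$$
An outcome is live iff its image is. The map $\rho$ sends column $(j,c)$ onto column $j$, row $k$ onto row $k$, and row $a_d$ onto row 0. It sends row $z_d$ onto row 1 together with $o_{21}$.

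*The projection.* The truth of $[1]\psi$ is constant on each row of a table moment. Since $2^{|\Sigma|}<N$, each table moment $\eta$ of $F_N$ has two distinct ideal rows that agree on all formulae $[1]\psi\in\Sigma$. Choose a permutation $\tau_\eta$ of $\{1,\dots,N\}$ such that these rows are $\tau_\eta(1)$ and $\tau_\eta(2)$. Acting on all subscripts of outcomes, $\tau_\eta$ is an automorphism of $T_N$.

Map plays of $T'$ to plays of $T_N$ recursively by
$$(P\alpha)(t):=\tau_\eta(\rho(\alpha(t))),\qquad\text{where }\eta=(P\alpha){\restriction}t,$$
and put $P(\alpha,e,t):=(P\alpha,e,t)$.

Each $\tau_\eta\circ\rho$ is surjective and preserves liveness and deadness. Hence every lift of an initial segment of a play extends to a lift of the whole play. So $P$ is surjective and meets every requirement on a cover, with one exception. The image of a choice $z_d$ contains row $\tau_\eta(1)$ and is contained in the union of rows $\tau_\eta(1)$ and $\tau_\eta(2)$.

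*The utilities.* Put $u(\alpha,e)=0$ if $\alpha$ is finite and ends in a row $a_d$. Put $u(\alpha,e)=1$ if it is finite and ends in a row $z_d$. Otherwise put $u(\alpha,e)=e$. At every table moment, the utility set of an entry is then:

- $\{0\}$ for dead entries of a row $a_d$;
- $\{1\}$ for dead entries of a row $z_d$;
- $\{0,1\}$ for all other entries.

Every row has a live entry, which contains the value 0. A row other than $a_0,a_1$ has the value 1 in every entry. It is therefore $\preceq$-below no row, and so is optimal.

In the columns $(j,d)$, row $z_d$ has utility set $\{1\}$. In the columns $(j,1-d)$, row $a_d$ has utility set $\{0\}$. Hence $a_d\prec z_d$.

All columns are optimal, since every entry of row 1 has utility set $\{0,1\}$. At a limit moment, agent 1's only optimal choice is $e=1$. A sole choice is always optimal. Thus, for every agent and moment, $P$ maps the union of the optimal choices onto the set of ideal worlds of the image moment.

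*Truth.* Pull the valuation back along $P$. We show by induction that $P$ preserves the truth values of formulae in $\Sigma$. The case of $\otimes_i$ follows from the previous paragraph and Lemma 2(2).

The only other case not covered by the usual argument is $[1]\psi$ in a row $z_d$. This formula has one truth value on rows $\tau_\eta(1)$ and $\tau_\eta(2)$, which contain the image of $z_d$. If it is true there, $\psi$ holds throughout that image. If it is false, $\psi$ fails somewhere in row $\tau_\eta(1)$, which is part of the image. This proves (1).

For (2), omit the rows $z_0,z_1$ and let every $\tau_\eta$ be the identity. Then $P$ is a surjective cover. Pull back the ideal worlds and the valuation. ∎

Let $\Lambda$ be the set of formulae valid on all neutral additive full trees. It contains TDS, and also all the temporal principles that fullness contributes.

**Theorem 5 (No Finite Axiomatization).** *Let $n\ge2$, and let $\mathcal C$ be a class of frames with utilities on histories such that:*

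- *$\mathcal C$ contains all $\{0,1\}$-valued additive full trees with finitely many choices per moment;*
- *each member of $\mathcal C$ has a scattered scale or is a real-valued full tree.*

*For every finite set $\Delta$ of formulae valid on $\mathcal C$, some formula valid on $\mathcal C$ is not derivable by R0–R2 from $\Lambda$ and the substitution instances of $\Delta$.*

*Proof.* Choose $k\ge1$ such that each $\neg\delta$ with $\delta\in\Delta$ has at most $k$ subformulae, and let $N>2^k$. By Lemma 10(1), $\Delta$ is valid on $F_N$, and hence so are its substitution instances. By Lemma 10(2), $\Lambda$ is valid on $F_N$. By Theorem 3, R0–R2 preserve validity on $F_N$.

So $\neg\theta_N$ is not derivable, by Lemma 9. It is valid on $\mathcal C$ by Lemma 8. ∎

**Corollary 1.** *Let $n\ge2$, and let $D\subseteq\mathbb R$ have at least two elements. The logic of $D$-valued additive full trees has no axiomatization by finitely many schemes and the rules R0–R2. In particular, this holds for Horty's real-valued frames without last moments.*

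*Proof.* Identify $\{0,1\}$ with a two-element subset of $D$ and apply Theorem 5. ∎

*Proof of Theorem 2.* Composing utilities with an order embedding does not change dominance. Hence Theorems 3 and 4 give (a)⇒(b). The implications (b)⇒(c) and (c)⇒(e) are trivial. Proposition 1 gives (c)⇒(d) and (d)⇒(a). For $n\ge2$ and scattered $D$, Theorem 5 applies to the class of all $D$-frames, which gives (e)⇒(a). ∎

### One Agent and Two Values

The construction above used a second agent to supply the columns. For $n=1$, condition (e) of Theorem 2 no longer implies (a). Write
$$\nu_\beta:=\otimes_1\beta\wedge\neg[1]\beta,\qquad\lambda_\beta:=\mathsf F\Diamond\nu_\beta .$$
The first formula says that the obligation $\beta$ is being violated, and the second that it can be violated at some later moment. Consider the schemes:

- **B1** $\Diamond(\nu_\beta\wedge\lambda_\beta)\to\otimes_1\neg\lambda_\beta$
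- **B2** $\Diamond\nu_\beta\to\Diamond\mathsf G^+(\nu_\beta\to\otimes_1\neg\lambda_\beta)$

**Theorem 6.** *For $n=1$, the extension of TDS by B1 and B2 is sound and strongly complete for $\{0,1\}$-frames.*

## 5 Conclusion and Future Work

We have determined the scales for which TDS is the logic of relational frames with one utility per history. They are the scales containing $\mathbb Q$, and they are also exactly those on which violable obligations can persist whatever happens. With at least two agents and two values, the remaining scales require infinitely many additional schemes. With at least two agents, so do real-valued full trees, even after all neutral validities of additive full trees have been granted.

We have not given explicit infinite axiomatizations of these logics. For a single agent, we leave open finite axiomatizability over scattered scales with more than two values, and over full trees.

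## A Proofs

**Proof of Lemma 2.** (1) Let $\otimes_i\phi$ hold and let $K$ be a choice. If all $K''\sqsupseteq K$ are contained in $\|\phi\|$, take $K'=K$. Otherwise, apply the truth clause to some $K_1\sqsupseteq K$ not contained in $\|\phi\|$, and use the resulting $K'$.

Conversely, let the set be large, let $K\not\subseteq\|\phi\|$, and take $K'\sqsupseteq K$ as in the definition of largeness. Then $K'\not\sqsubseteq K$, so $K\prec K'$, as the truth clause requires.

(2) The optimal choices are the maximal elements of the preorder $\sqsubseteq$. A large set contains every maximal $K$, because $K'\sqsupseteq K$ implies $K\sqsupseteq K'$. Conversely, everything above a maximal element is maximal. Under the hypothesis, the maximal elements therefore form a large set. ∎

**Proof of Lemma 3.** Take a countable neutral model of the formula, and let $\Sigma$ be its set of subformulae. Put $wR_i'v$ if $w$ and $v$ lie in one moment $m$, agree on membership in $I_i(m)$, and agree on all $[i]\psi\in\Sigma$. Put $wR'_{Ag}v$ if $wR_i'v$ for all $i$, and $w,v$ agree on all $[Ag]\psi\in\Sigma$. Leave everything else unchanged.

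The new equivalence relations contain the old ones, so (C2) and (T6) persist. The other frame conditions are immediate. Each moment has at most $2^{n+|\Sigma|}$ cells.

Truth of formulae in $\Sigma$ is preserved, by induction. If $[i]\psi\in\Sigma$ held at $w$ and $wR_i'v$, then $[i]\psi$ held at $v$, and so did $\psi$. If it failed at $w$, the old counterexample is still accessible. The case of $[Ag]$ is the same. ∎

**Proof of Lemma 4.** Start with one run along the history of $w_0$. Each run gives rise to countably many requests $(r,m,v,x)$ as in (a). We serve all requests in $\omega$ steps, adding one run per step and maintaining (b) and (c).

Let $r_j=(h_j,f_j)$, for $1\le j\le k$, be the runs built so far. Let $(r,m,v,x)$ be the current request, and let $g$ be the history of $v$. Histories have no last moment. We can therefore choose distinct $m_1,\dots,m_k>m$ in $c(g)$, with $m_j\in c(h_j)$ whenever $m\in c(h_j)\subseteq c(g)$. Define a run $r'$ along $g$ as follows:

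- Before $m$, copy the labels of $r$. This is allowed by Lemma 1.
- At $m$, use $x$.
- At $m_j$, if $m_j\in c(h_j)$, use a label whose bit differs from that of $f_j(m_j)$.
- Elsewhere, use any label.

This serves the request. If $r$ meets $r_j$ at $m'$, then $r'$ meets $r_j$ at $\min(m,m')$, which gives (b).

The runs $r'$ and $r_j$ meet at no moment after $m_j$. This gives one half of (c). For the other half, suppose they meet at every moment of $c(h_j)$, so that $c(h_j)\subseteq c(g)$. If $m\in c(h_j)$, then $c(h_j)$ contains $m_j$ and a later moment, a contradiction. Otherwise $c(h_j)$ lies entirely before $m$. Then $r_j\neq r$, and $r_j$ meets $r$ at every moment of $c(h_j)$. This contradicts (c) for the earlier runs. ∎

**Proof of Theorem 6.** *Soundness.* With one agent, the only state is the whole moment. The utility set of a choice is $\{0\}$, $\{0,1\}$ or $\{1\}$, and $K\prec K'$ iff the set of $K'$ comes later in this list. So Lemma 2(2) always applies. Call a choice *mixed* if its set is $\{0,1\}$.

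A choice satisfying $\nu_\beta$ is not optimal. Hence both values occur at any moment satisfying $\Diamond\nu_\beta$, and any world satisfying $\lambda_\beta$ lies in a mixed choice. If a non-optimal choice has the value 1, then all optimal choices have the set $\{1\}$, so $\otimes_1\neg\lambda_\beta$ holds. This proves B1. It also proves B2, with any history of utility 1 through the moment as witness.

*Completeness.* The $\{0,1\}$-frames form a first-order class, so by compactness it suffices to treat one formula $\phi$ consistent in the extension. The set consisting of $\phi$ and all theorems of the extension is TDS-consistent. Take a neutral model satisfying it at some world, and let $M$ be the submodel generated by that world. By R1, all instances of B1 and B2 hold everywhere in $M$.

Let $\Sigma$ be the set of subformulae of $\phi$, and put
$$\beta:=\bigwedge\{\otimes_1\psi\to\psi:\otimes_1\psi\in\Sigma\},\qquad\nu:=\nu_\beta,\qquad\lambda:=\lambda_\beta .$$
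Every ideal world satisfies $[1]\beta$. Hence $\nu$ is equivalent to $\neg[1]\beta$ throughout $M$. Call a moment *critical* if it satisfies $\Diamond\nu$. A critical moment is *high* if it satisfies $\Diamond(\nu\wedge\lambda)$, and *low* otherwise.

We now take as runs all triples $(h,f,e)$, where $h$ is a history, $e\in\{0,1\}$, and $f:c(h)\to\{0,1\}$ has $f(m)=1$ only if $m$ is high and $m/h$ is ideal. Define meeting, worlds, $R_{\mathsf G}$, $R_\Box$ and $\pi$ as in Sec. 3, ignoring $e$ in the definition of meeting. Two worlds of a new moment share a choice (a cell) iff their images do and their $f$-values there agree.

By Lemma 1, the $f$-values before $m$ can be copied to any history through $m$. As in Lemma 5, we thus obtain a STIT frame, and $\pi$ is a surjective cover. Pull back the valuation. Below, formulae and the terms critical, high, low and ideal refer to images in $M$.

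Mark a new world with 1 if its $f$-value is 1. Mark it with 0 if its moment is low and it satisfies $\nu$. Marks are constant on choices and occur only at critical moments. Every marked world satisfies $\neg\lambda$, by B1 or by the definition of low. So no critical moment follows a marked world, and each run has at most one marked world. The utility of a run is its mark if it has one, and $e$ otherwise.

Call a new moment *open* if no marked world precedes its worlds. All critical moments are open. We claim that every unmarked choice $K$ at an open moment is mixed.

1. Suppose $K$ has a world satisfying $\neg\lambda$. Its run has no mark, and varying $e$ gives both utilities in $K$.
2. Both utilities occur at every high moment. Indeed, by B1, step 1 applies to an ideal choice with $f$-value 0.
3. Both utilities occur at every low moment. A marked world supplies 0. By B2, some run through the moment satisfies $\mathsf G^+(\nu\to\otimes_1\neg\lambda)$ there and has $e=1$. Its utility is 1 unless it is marked 0 at this or a later moment. In that case $\otimes_1\neg\lambda$ holds at that low moment, and step 1, applied to an ideal choice there, supplies 1.
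4. Suppose $K$ has a world satisfying $\lambda$. That world is followed by a critical moment, so $K$ is mixed by steps 2 and 3 and Lemma 1.

This proves the claim. At a high moment, the optimal choices are therefore those marked 1. At a low moment, they are the unmarked ones. At a non-critical moment all choices are optimal: they are all mixed if the moment is open, and all runs through it have one utility otherwise.

In each case, the image $J$ of the union of the optimal choices at a moment over $m$ satisfies
$$I_1(m)\subseteq J\subseteq m\cap\|\beta\|.$$
For $\otimes_1\psi\in\Sigma$, it follows that $\otimes_1\psi$ holds at $m$ in $M$ iff $J\subseteq\|\psi\|$. By induction and Lemma 2(2), $\pi$ preserves the truth values of formulae in $\Sigma$. Hence $\phi$ is satisfiable on a $\{0,1\}$-frame. ∎
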